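# A Deterministic $(29/36-\epsilon)$-Approximation Algorithm for the Multiple Drone Delivery Scheduling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truck on a fixed route can serve customers by launching the drones it carries. In the *multiple drone delivery scheduling problem* (MDSP), each delivery has a profit, an energy cost and a time interval. We must assign conflict-free deliveries of maximum total profit to $m$ drones with the same battery budget. Jana and Mandal gave a $\frac14$-approximation algorithm when $m$ is at least the maximum degree of the conflict graph, and general results on separable assignment give a ratio of about $1-1/e\approx0.632$. For every fixed $\epsilon>0$, we give a deterministic polynomial time algorithm with ratio $\frac{29}{36}-\epsilon$, where $\frac{29}{36}>0.805$. It needs no condition on the number of drones, and its output uses no extra drones or battery. The ratio becomes $\frac56-\epsilon$ if every delivery costs at least a fixed fraction of the budget.

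## 1 Introduction

*Motivation:* Drones avoid road traffic, but they carry little and have a short range. A truck can compensate by acting as a moving base. When the fleet cannot serve every request, the operator has to choose which requests to accept and which drone serves each of them.

*Challenges:* A drone is limited both in energy and in time. Either limit alone is well understood: the first gives the multiple knapsack problem, and the second gives interval scheduling. Together they obstruct the usual rounding arguments. Replacing a delivery by one with a slightly smaller cost may create a conflict, while replacing it by one with a more convenient interval may exceed the budget.

*Drone delivery scheduling problem:* We study the model of Betti Sorbelli et al. [3], in which the route and the delivery intervals are given. The main theorem of Jana and Mandal [14] is a $\frac14$-approximation for this problem when $m\ge\Delta$, where $\Delta$ is the maximum degree of the interval graph. We raise the ratio and remove the condition.

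### 1.1 Our Contributions

For drones with identical budgets and every fixed $\epsilon>0$, we prove the following.

- MDSP has a deterministic polynomial time $(\frac{29}{36}-\epsilon)$-approximation algorithm, for all $m$ and $\Delta$ (Theorem 2).
- If every cost is at least a fixed fraction of the budget, the ratio is $\frac56-\epsilon$ (Corollary 1).

The exponent of the running time grows quickly with $1/\epsilon$. The results therefore concern approximability, and do not compete with the $\mathcal O(n^2)$ running time of [14].

### 1.2 Related Works

*Murray and Chu* [17] introduced a routing problem for a truck assisted by a drone, and *Boysen et al.* [5] scheduled drones along a given route. *Betti Sorbelli et al.* [3] defined MDSP and proved it NP-hard. *Jana and Mandal* [14] gave an FPTAS for one drone and the ratio $\frac{m}{2(m+\Delta)}$ for $m$ drones. *Anupam, Lu and Sragow* [1] improved the latter to $\frac{m}{2m+\Delta}$, which is at least $\frac13$ when $m\ge\Delta$. Further algorithms appear in [4, 15].

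The best earlier guarantee that we know comes from the separable assignment algorithm of *Fleischer et al.* [11]. Together with the single drone FPTAS, it gives $1-1/e$ up to an arbitrarily small error. *Doron-Arad and Shachnai* [8] use this approach for packing with conflict graphs. Without conflicts, *Chekuri and Khanna* [6] give a PTAS. When the conflicts are replaced by a second knapsack constraint, *Cohen, Kulik and Shachnai* [7] obtain a ratio of about $0.653$.

We borrow several ideas. Our shifting steps are forms of the linear grouping of *Fernandez de la Vega and Lueker* [9], and Lemma 4 groups items by sorted cost as *Shmoys and Tardos* [18] do. We use non-oblivious local search, that is, local search guided by an auxiliary function [10, 12, 16]. Our auxiliary function is the potential of *Hart and Mas-Colell* [13] from cooperative game theory. The saving obtained from large exchanges parallels the analysis of weighted set packing by *Arkin and Hassin* [2].

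Section 2 states the problem. Section 3 treats a fixed number of drones, Section 4 treats an arbitrary number, and Section 5 concludes.

## 2 Model and Problem Formulation

We follow the notation of [14]. Table 1 at the end lists the main symbols.

### 2.1 Model

There are $m$ drones, each with budget $B$, and a set $\mathcal N=\{1,\dots,n\}$ of deliveries. Delivery $j$ has a rational profit $p_j>0$, a rational cost $c_j\in[0,B]$ and an interval $I_j=[t_j^L,t_j^R]$ from launch to rendezvous. An *assignment* is a set $S$ of deliveries, with total profit $\mathcal P(S)$ and total cost $\mathcal W(S)$. It is *compatible* if its intervals are pairwise disjoint, and *feasible* if also $\mathcal W(S)\le B$.

**Problem 1 (MDSP).** Find $m$ disjoint feasible assignments of maximum total profit. We denote this maximum by $f(m)$.

We assume $B=1$ and $m<n$. By sorting the endpoints, with launches first in case of ties, we also assume that they are the distinct integers $1,\dots,2n$. The *load* of a set is the largest number of its intervals through one point. It is attained at a launch time of the set, and a set of load $M$ can be split greedily into $M$ compatible sets.

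Throughout, $1/\epsilon$ is a sufficiently large integer. A *constant* may depend on $\epsilon$, but $\mathcal O(\cdot)$ hides only absolute constants.

### 2.2 ILP Formulation

Let $x_{ij}\in\{0,1\}$ indicate that drone $i$ serves delivery $j$. The formulation of [3] maximizes $\sum_{i,j}p_jx_{ij}$ subject to

$$\sum_jc_jx_{ij}\le B\quad\forall i,\qquad \sum_ix_{ij}\le1\quad\forall j,\qquad x_{ij}+x_{ij'}\le1\quad\forall i,\ \forall j\ne j':\ I_j\cap I_{j'}\neq\emptyset .$$

We use an aggregated relaxation of this program for the deliveries of very small profit.

## 3 Delivery with a Fixed Number of Drones

This case follows from standard enumeration and a dynamic program like the one for unit costs in [1]. We include it so that we can later assume that $m$ is large.

**Lemma 1.** *Let all profits in $S$ be at most $\pi$, and let $0<\alpha<1$. We can find $S'\subseteq S$ with $\mathcal W(S')\le(1-\alpha)\mathcal W(S)$ and $\mathcal P(S')\ge(1-\alpha)\mathcal P(S)-\pi$.*

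*Proof.* Remove deliveries in non-decreasing order of $p_j/c_j$ until the cost bound holds. Those removed before the last one have the lowest ratios and at most an $\alpha$ fraction of the cost. Hence they have at most an $\alpha$ fraction of the profit. ∎

**Theorem 1.** *For fixed $m$ and $\epsilon$, a solution of profit at least $(1-2\epsilon)f(m)$ can be found in polynomial time.*

*Proof.* Guess the $m/\epsilon$ most profitable deliveries of an optimal solution and their drones. If the solution has fewer deliveries, enumeration finds it. Let $\pi\le\epsilon f(m)/m$ be the least guessed profit, and let $R_i$ be the budget left to drone $i$.

Allow drone $i$ to take further deliveries that have profit at most $\pi$, cost at most $R_i$, and no conflict with its guessed ones. If $R_i>0$, round their costs for this drone down to multiples of $\epsilon R_i/n$. A dynamic program solves the rounded problem exactly: it scans the deliveries by launch time and stores each drone's last delivery and rounded cost.

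The deliveries added to drone $i$ have true cost at most $(1+\epsilon)R_i$. Lemma 1 with $\alpha=\epsilon$ restores feasibility and leaves profit at least $(1-\epsilon)f(m)-m\pi$. ∎

## 4 Delivery with Multiple Drones

We describe a nearly optimal solution by constantly many patterns. Some patterns survive the rounding of costs, and these can be filled without loss. For each of the others, a rooted tree specifies which deliveries can be given up to make the rest easy to fill. A local search then chooses actual deliveries so that the profit given up is essentially at most $\frac7{36}$ of the total.

Assume $m\ge m_0$ for a sufficiently large constant $m_0$. One of the $\mathcal O(\log n)$ numbers $U=2^i\max_jp_j$ satisfies $f(m)\le U<2f(m)$. We guess it and multiply all profits by $m/U$, so that

$$m/2<f(m)\le m. \tag{1}$$

We can now afford to lose profit $\mathcal O(\epsilon m)$. We can also work with $\mathcal O(\epsilon m)$ additional assignments, since we keep only the best $m$ at the end.

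Give each of the $\lceil\epsilon m\rceil$ most profitable deliveries its own assignment, and remove them from the instance. Let $P_0\le f(m)$ be their total profit. Every remaining profit is at most $1/\epsilon$.

### 4.1 A Structured Solution

For $\eta\in\{\epsilon^5,\epsilon^{10},\dots,\epsilon^{5/\epsilon}\}$, put

$$k=\frac5{\epsilon\eta},\qquad \pi=\epsilon^5\eta=\frac{5\epsilon^4}{k},\qquad \sigma=\frac\epsilon k,\qquad\gamma=\frac\sigma k .$$

A delivery is *valuable* if $p_j\ge\eta$ and *minor* if $p_j<\pi$. We ignore all other deliveries, and round the valuable profits down to multiples of $\epsilon\eta$. A valuable delivery is *large* if $c_j\ge\sigma$, and *small* otherwise.

**Definition 1.** A *run* of a compatible assignment is a maximal sequence of consecutive minor deliveries. Its interval goes from its first launch to its last rendezvous. The *elements* of the assignment are its runs and its valuable deliveries. The assignment is *tight* if its large deliveries cost at least $1-3\epsilon$ in total, and *loose* otherwise.

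A *grid* is a finite set of half-integers. Its *cells* are the open intervals into which it cuts the time axis.

**Lemma 2.** *For some $\eta$, there are a grid of constant size, called the coarse grid, and a family $\mathcal R$ of at most $(1+\mathcal O(\epsilon))m\le2m$ disjoint feasible assignments such that*

$$f(m)-P_0-\mathcal O(\epsilon m)\le\mathcal P(\mathcal R)\le m .$$

*Each run can be given a capacity, at least its cost, so that the following hold.*

*(a) Each assignment has at most $k$ elements and at most $k/2$ valuable deliveries. Each run has profit at most $2/\epsilon$. The number of distinct capacities is constant.*

*(b) A loose assignment costs at most $1-\sigma$. The capacity of each of its runs is the run's cost rounded up to a multiple of $\gamma$.*

*(c) In a tight assignment with valuable deliveries $V$, every capacity is $0$ or a power of $1-\epsilon$, and the capacities sum to at most $(1-\epsilon)(1-\mathcal W(V))$.*

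*(d) In a tight assignment, the interval of every small delivery contains a coarse grid point. No coarse cell meets both a run and another element.*

*Proof.* We start from an optimal solution without the removed deliveries, and modify it in four steps.

*Step 1: profits.* Cut each assignment into consecutive parts, closing a part when its profit reaches $1/\epsilon$. This adds at most $\epsilon m$ assignments, and each now has profit at most $2/\epsilon$. Such an assignment has at most $2k/5$ valuable deliveries, and hence at most $k$ elements.

The $1/\epsilon$ ranges $[\epsilon^5\eta,\eta)$ are disjoint. Choose $\eta$ so that the deliveries of the family in its range have total profit at most $\epsilon m$, and discard them. Rounding the valuable profits loses at most $\epsilon m$ more.

*Step 2: loose assignments.* If the minor deliveries of a loose assignment cost less than $\epsilon$, its total cost is below $1-3\epsilon+k\sigma+\epsilon=1-\epsilon$. Otherwise, apply Lemma 1 to them with $\alpha=\epsilon$. This frees at least $\epsilon^2\ge\sigma$ of the budget. The total loss is $\mathcal O(\epsilon m)$.

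*Step 3: the coarse grid.* The valuable deliveries of the family have at most $2m/\eta$ endpoints. Choose a grid of constant size with at most $\epsilon m$ of these in each cell. Call a cell *busy* for a tight assignment if it contains an endpoint of one of that assignment's valuable deliveries.

From each tight assignment, discard the minor deliveries that contain a boundary point of a busy cell. This loses at most $2k\pi=10\epsilon^4$ per assignment. Then move to a common set $X$ all its small or minor deliveries that lie inside a busy cell. The remaining minor deliveries avoid the busy cells, so (d) holds.

A cell is busy for at most $\epsilon m$ assignments, so $X$ has load at most $\epsilon m$. Its total cost is at most $6\epsilon m$, and each of its members costs at most $3\epsilon$. Split $X$ into at most $\epsilon m$ compatible sets. Cut these into parts, closing a part when its cost reaches $1/2$ or its profit reaches $1/\epsilon$. This gives $\mathcal O(\epsilon m)$ new loose assignments, each with cost at most $1-\sigma$ and profit at most $2/\epsilon$. Define the capacities in all loose assignments as in (b).

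*Step 4: runs of tight assignments.* Classify these runs by their first and last coarse cells. Sort each class by non-increasing cost and divide it into consecutive groups of $g=\lfloor\delta m\rfloor$ runs. Discard the first group, and move every other run to the place of the run $g$ positions earlier. For a small enough constant $\delta>0$, the loss is at most $\epsilon m$. By (d), the assignments remain compatible, and (d) still holds.

Let $c$ be the largest cost in a run's group. The run that it replaces had cost at least $c$. Give it as capacity the largest power of $1-\epsilon$ not exceeding $(1-\epsilon)c$, or $0$ if $c=0$. This gives (c), with constantly many capacities. Finally, apply Lemma 1 with $\alpha=2\epsilon$ to each such run, so that it fits its capacity. This loses at most $2\epsilon m+2mk\pi$. ∎

We call $\mathcal R$ the *reference family*. The algorithm will know only a constant-size description of it.

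### 4.2 Rounded Costs and Patterns

Suppose that a tight assignment has exactly one large delivery $a$. Its *residual* is $r=1-c_a$. If $r>0$, its *scale* is the power of two $\rho$ with $\rho/2<r\le\rho$. Let $\Gamma$ be the size of the coarse grid, and put

$$Q=\frac k\epsilon,\qquad J=\lceil\log_2Q\rceil+1,\qquad N=\left\lfloor\frac{\epsilon m}{(\Gamma+1)^2k(k+1)J}\right\rfloor,\qquad G=JN .$$

A scale is *popular* if at least $N$ reference assignments have it. There are constantly many popular scales.

List the residuals of the assignments with unpopular scales as $r_1\ge\dots\ge r_u$. Any $G+1$ consecutive terms have at least $J+1$ different scales, so $r_{i+G}\le r_i/Q$. For $b\ge0$, *band* $b$ consists of the assignments with indices $bG+1,\dots,(b+1)G$. Put $\theta_b=r_{bG+1}$ for each nonempty band. If $u>0$, continue this sequence with the $k+1$ terms $r_u/Q,r_u/Q^2,\dots$. Then

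$$k\theta_{b+1}\le\epsilon\theta_b,\qquad\text{and}\qquad\theta_{b+1}\le r\le\theta_b\ \text{ for each residual $r$ in band }b. \tag{2}$$

Let $\Theta$ consist of the following numbers, as far as they lie in $[0,1]$:

- $i\gamma\rho$ and $1-i\gamma\rho$, for integers $0\le i\le1/\gamma$, where $\rho$ is $1$ or a popular scale;
- all the $\theta_b$;
- $1-z$, where $z$ is a sum of at most $k$ terms, each a capacity or some $\theta_b$.

This set has constant size. The *rounded cost* of a valuable delivery is the least member of $\Theta$ that is at least its cost. The *rounded weight* of an assignment is the sum of its rounded costs and capacities. A reference assignment is *easy* if its rounded weight is at most $1$, and *hard* otherwise.

**Lemma 3.** *Every hard assignment is tight, and removing any one of its large deliveries makes its rounded weight at most $1$. Moreover, it is of one of two kinds.*

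- ***Plain.*** *It has a set of at least two valuable deliveries, called keys, that includes all its large deliveries. Removing any one key makes the rounded weight at most $1$.*
- ***Spread.*** *It lies in a band $b$. For some $s\in\{b+1,\dots,b+k\}$, each of its small deliveries costs either more than $\theta_s$ or at most $\theta_{s+1}$. Those costing more than $\theta_s$ are called critical, and there is at least one.*

*Proof.* Rounding adds at most $\gamma$ to each cost, and $k\gamma=\sigma$. So loose assignments are easy by Lemma 2(b). In a tight assignment, the true valuable costs and the capacities sum to at most $1$. Removing a large delivery therefore pays for all the rounding. If there are at least two large deliveries, we take them as keys.

Now let $a$ be the only large delivery, with residual $r$. If $r=0$, rounding changes nothing and the assignment is easy.

Suppose that the scale $\rho$ is popular. Rounding then adds at most $k\gamma\rho<2\epsilon r/k$ in total. If some small delivery costs at least $r/k$, we take it and $a$ as keys. Otherwise the small deliveries cost at most $r/2$ in total. By Lemma 2(c), at least $\epsilon r/2$ of the budget is then unused, and the assignment is easy.

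Finally, suppose that the assignment lies in band $b$. One of the $k$ ranges $(\theta_{s+1},\theta_s]$ with $b<s\le b+k$ contains the cost of none of its small deliveries. If a critical delivery exists, the assignment is spread. Otherwise, let $z$ be the sum of its capacities plus $\theta_{s+1}$ for each small delivery. By Lemma 2(c) and (2), $z\le(1-\epsilon)r+\epsilon\theta_s\le r$. Thus $c_a\le1-z\in\Theta$, and the assignment is easy. ∎

Let $\Lambda$ be $|\Theta|$ plus the number of distinct capacities. Put $K=(\Lambda+2)^{2k}$ and $D=\lfloor\epsilon m/(4k^2K)\rfloor$. Extend the coarse grid to a *fine grid* of constant size in which each cell contains at most $D$ endpoints of elements of $\mathcal R$. From now on, cells are fine cells.

**Definition 2.** The *type* of a valuable delivery consists of its first cell, last cell, profit and rounded cost. The type of a run consists of its first cell, last cell and capacity. The *window* of a run is the open interval from the beginning of its first cell to the end of its last cell.

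The *pattern* of a reference assignment is the sequence of the types of its elements. Its entries are called *positions*. The pattern also records which positions are large and, for a hard assignment, the data of Lemma 3. We write $M_\tau$ for the number of reference assignments with pattern $\tau$.

There are constantly many types and patterns. The algorithm guesses $U$, $\eta$, both grids, the capacities, the popular scales, the $\theta_b$, the patterns and the numbers $M_\tau$. Until Section 4.6 we assume that the guess is correct. We write $\mathcal P(\mathcal R)=P_{\rm val}+P_{\rm minor}$, separating valuable from minor deliveries.

### 4.3 Filling Positions

We fill all the run positions at once, independently of the valuable deliveries.

**Lemma 4.** *In deterministic polynomial time, we can give each run position of $\mathcal R$ a compatible set of minor deliveries that fits its window and capacity. These sets are disjoint and have total profit at least $P_{\rm minor}-\mathcal O(\epsilon m)$.*

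*Proof.* Let run type $\kappa$ have $M_\kappa$ positions and capacity $B_\kappa$. Leave the types with $M_\kappa<\epsilon^{-3}$ empty. Their reference runs have constant total profit, which is at most $\epsilon m$.

*Selecting the deliveries.* For each other type, take a variable $y_{j\kappa}\ge0$ for every minor $j$ that lies in its window and has $c_j\le B_\kappa$. Maximize $\sum p_jy_{j\kappa}$ subject to

$$\sum_\kappa y_{j\kappa}\le1,\qquad \sum_jc_jy_{j\kappa}\le M_\kappa B_\kappa,\qquad \sum_{j:\,t\in I_j}y_{j\kappa}\le M_\kappa\ \text{ for each launch time }t .$$

The reference runs show that the optimum is at least $P_{\rm minor}-\epsilon m$.

Choose a prime $q$ of polynomial size that exceeds $n$ times the number of types. Send $j$ to type $\kappa$ with probability $(1-\epsilon)y_{j\kappa}$, rounded down to a multiple of $1/q$. This rounding loses at most $1$ in expected profit. Make the choices three-wise independent by using the values of a random polynomial of degree at most two over $\mathbb F_q$.

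Reject a delivery $j$ sent to $\kappa$ if the other deliveries sent to $\kappa$ cost more than $(M_\kappa-1)B_\kappa$, or if more than $M_\kappa-1$ of them contain $t_j^L$. The first test is vacuous if $B_\kappa=0$, and otherwise we divide it by $B_\kappa$. Given that $j$ is sent to $\kappa$, each test concerns a sum of pairwise independent $[0,1]$ variables with mean at most $(1-\epsilon)M_\kappa$. By Chebyshev's inequality, each test rejects $j$ with probability at most $M_\kappa/(\epsilon M_\kappa-1)^2\le4\epsilon$.

Trying all $q^3$ polynomials therefore gives disjoint sets $F_\kappa$ of total profit at least $P_{\rm minor}-\mathcal O(\epsilon m)$. Each $F_\kappa$ has load at most $M_\kappa$ and cost at most $M_\kappa B_\kappa$.

*Distributing one set.* Fix $\kappa$, and write $M=M_\kappa$ and $\beta=\epsilon^2/k$. Scan $F_\kappa$ by launch time and divide it into *segments*, closing a segment when its profit reaches $\beta M$. At the first launch time of each new segment, discard the earlier deliveries that contain this time. Their profit is at most $\pi M=5\epsilon^2\beta M$, so only an $\mathcal O(\epsilon)$ fraction of the profit is lost overall. Deliveries in different segments no longer conflict.

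Split each segment into $M$ compatible sets. Cut these into *chunks*, closing a chunk when its profit reaches $\epsilon/k$. A segment has profit at most $2\beta M$, so it has at most $M'=\lfloor(1+2\epsilon)M\rfloor$ chunks. Sort all chunks by non-increasing cost, form consecutive groups of $M'$, and discard the first group. This loses at most $2\epsilon M'/k$.

Regard each remaining chunk as an edge joining its segment to its group. This bipartite multigraph has maximum degree at most $M'$, so by König's theorem we can properly color its edges with $M'$ colors. A color class has at most one chunk per segment, so it is compatible. It also has at most one chunk per group, and each chunk costs at most the average of the preceding group. Hence a color class costs at most $\mathcal W(F_\kappa)/M'\le B_\kappa$.

Keep the $M$ most profitable color classes, which loses at most a $2\epsilon$ fraction. Since $\sum_\kappa M_\kappa\le2mk$, the claimed bound follows. ∎

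Next we fill valuable positions for which only the type is prescribed.

**Definition 3.** A *draft* is a sequence of at most $2k$ typed positions with the following properties.

- The last cell of each position is no later than the first cell of the next.
- A possibly empty range of consecutive positions forms its *block*. The valuable positions in the block are occupied by deliveries of their types. These deliveries and the windows in the block are pairwise disjoint.
- Its *weight* is at most $1$. The weight counts true costs for occupied positions, rounded costs for the other valuable positions, and capacities for run positions.

A family of drafts is *admissible* if no delivery occupies two positions and no type occurs more often than in $\mathcal R$.

**Lemma 5.** *In polynomial time, we can rearrange the positions of an admissible family into at most $\epsilon m$ more sequences, and occupy all valuable positions by distinct deliveries of their types. In each resulting sequence, the deliveries and windows are pairwise disjoint, and the costs and capacities sum to at most $1$.*

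*Proof.* Treat each nonempty block as one position. Put two drafts in the same class if they have the same length, have their blocks at the same place, and have equal weights at every other place. There are at most $K$ classes.

Within a class, process $i=1,2,\dots$ up to the length minus one. Sort the drafts by the last cell of position $i$. Join the first $i$ positions of draft number $q$ to the remaining positions of draft number $q+D$. A cell is the last cell of at most $D$ positions. Hence position $i$ of the new draft ends in a cell strictly before the first cell of position $i+1$. The separations created for smaller $i$ are preserved.

A new draft has the weight of the draft that supplied its block, or the common weight of the class if there is no block. At most $D$ prefixes and $D$ suffixes have no partner. Break them into single positions and set these aside. Over all classes and all $i$, this adds at most $4k^2KD\le\epsilon m$ sequences.

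Now fill the unoccupied valuable positions with arbitrary unused deliveries of their types. Admissibility ensures that there are enough. Consecutive positions that are not in a common block use disjoint cells, so no conflict arises. True costs are at most rounded costs, so the weight bound persists. ∎

### 4.4 Trees and Their Loss Functions

For each hard pattern $\tau$, we arrange its valuable positions in a rooted tree. Two nodes are called *anchors*.

If $\tau$ is plain, the keys form a path whose root is a least profitable key. The first two keys are the anchors. The other valuable positions are called *pendants*, and they are children of the last key.

If $\tau$ is spread, the root is its large position. On each side of the root in time, list the valuable positions going outward, up to and including the farthest critical one. This list is an *arm*, and it is empty if that side has no critical position. Each nonempty arm forms a path below the root. The valuable positions other than the root and the arms are the pendants.

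- If there is one nonempty arm, the anchors are the root and the arm's first node. The pendants are children of its last node.
- If there are two, we choose one to be *anchored*, as specified in Lemma 6. The anchors are the root and the first node of this arm. The pendants are children of the last node of the **other** arm.

Let $w_\tau$ be the profit of the root and $P_\tau$ the total profit of the tree.

**Definition 4.** A *cover* of a set $H$ of nodes is a set that contains, for each $x\in H$, either $x$ or an ancestor of $x$. The *loss* $\ell_\tau(H)$ is the minimum profit of a cover of $H$.

Clearly $0\le\ell_\tau\le w_\tau$. The loss within the subtree of a node $x$ satisfies

$$\ell_x(H)=\min\Big\{p_x,\ \ p_x\mathbf 1[x\in H]+\sum_{y\text{ child of }x}\ell_y(H)\Big\}.$$

Monotone submodular functions are closed under addition and under taking the minimum with a constant. Hence $\ell_\tau$ is monotone and submodular.

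Define a random set $Z$ as follows. Draw $t$ uniformly from $[0,1]$, and then put each non-anchor node in $Z$ independently with probability $1-t$. For distinct non-anchors $x$ and $y$,

$$\Pr[x\in Z]=\tfrac12,\qquad\Pr[x,y\in Z]=\tfrac13,\qquad\Pr[x\notin Z,\ y\in Z]=\tfrac16. \tag{3}$$

**Lemma 6.** *For every hard pattern, $\mathbb E\,\ell_\tau(Z)\le\frac7{36}P_\tau$. When there are two arms, we anchor the one that gives the smaller expectation.*

*Proof.* We construct a random cover of $Z$ that contains each node with probability at most $\frac7{36}$. In the first two cases, the tree is a path $x_1,\dots,x_h$ with the pendants below $x_h$.

*Case 1: $h=2$.* If $t<\frac7{18}$, take one of $x_1,x_2$ uniformly at random. Otherwise take $Z$. Each anchor is taken with probability $\frac7{36}$. Each pendant is taken with probability

$$\int_{7/18}^1(1-t)\,dt=\frac{121}{648}<\frac7{36}.$$

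*Case 2: $h\ge3$.* If $x_3\in Z$, take one of $x_1,x_2,x_3$ uniformly at random. Otherwise take $Z$. By (3), every node is taken with probability $\frac16$.

*Case 3: two arms.* Choose the anchored arm by a fair coin. It suffices to bound the average over this choice. Write $y_1,y_2,\dots$ for the anchored arm and $z_1,z_2,\dots$ for the other. If $y_2$ does not exist, we still draw its membership in $Z$, but use it only in the next rule.

When $y_2,z_1\in Z$, take only the root with probability $\frac7{12}$. In all remaining outcomes, take the first node of each arm that lies in $Z$, if there is one. If $z_1\notin Z$, also take the pendants in $Z$. This is a cover, because $z_1$ is an ancestor of all pendants.

The root is taken with probability $\frac13\cdot\frac7{12}=\frac7{36}$. By (3), a pendant or an arm node after the second is taken with probability at most $\frac16$. For a fixed arm, averaging over the coin, the first and second nodes are taken with probabilities

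$$\frac12\Big(\frac12-\frac7{36}\Big)=\frac{11}{72}\qquad\text{and}\qquad\frac12\Big(\frac12-\frac7{36}\Big)+\frac12\cdot\frac16=\frac{17}{72}.$$

Whenever the second node is taken, replace it by the first with probability $\frac3{17}$. The result is still a cover, and both probabilities become $\frac{14}{72}=\frac7{36}$. ∎

**Definition 5.** A *realization* of a hard pattern places distinct deliveries of the prescribed types at its valuable positions. They must be compatible, and their true costs plus the capacities of the pattern must sum to at most $1$.

A *plan* $A$ is a realization together with a subset of its deliveries that it *holds*. This subset must include both anchors. If $A$ has pattern $\tau$ and $H_A$ is the set of valuable positions that it does not hold, its *value* is

$$v(A)=w_\tau-\ell_\tau(H_A).$$

A *state* is a family of plans whose held sets are disjoint. We write $n_\tau$ for its number of plans of pattern $\tau$.

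Every hard reference assignment gives a realization of its pattern. Deliveries of the same type differ in cost by at most $\gamma$. Therefore

$$\text{the large positions of any realization have total cost between }1-4\epsilon\text{ and }1. \tag{4}$$

The next lemma shows that giving up a cover is enough to fill everything else.

**Lemma 7.** *From a state with $n_\tau\le M_\tau$ for all hard $\tau$, we can construct an admissible family of at most $|\mathcal R|+\epsilon m$ drafts in polynomial time. It contains all run positions of $\mathcal R$, and its valuable positions have total profit at least*

$$P_{\rm val}-\sum_{\tau\text{ hard}}M_\tau w_\tau+\sum_Av(A).$$

*Proof.* Take $M_\tau$ copies of each pattern $\tau$, and associate each plan with its own copy. An easy copy is a draft with an empty block. From a hard copy without a plan, delete the root. By Lemma 3 this gives a draft with an empty block, and the loss is $w_\tau$.

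For a plan $A$, take a minimum profit cover $Y$ of $H_A$. We will delete only positions of $Y$, so the loss is at most $w_\tau-v(A)$. There are three cases.

*Case 1: $Y$ contains the root or a key.* Delete that position and use an empty block. Lemma 3 gives the weight bound.

*Case 2: $Y$ contains only pendants, or is empty.* Then $H_A\subseteq Y$. Delete $Y$ and make all other positions one block, occupied by the held deliveries. By Lemma 2(d), its windows avoid each other and these deliveries.

*Case 3: the pattern is spread, and $Y$ contains an arm node but not the root.* By minimality, $Y$ contains at most one node of each arm. Delete these one or two nodes. The positions beyond a deleted node in time form a *tail*, and the rest form the *body*. All tail positions are unoccupied.

The root and the arm nodes in the body are held, since neither they nor their ancestors are in $Y$. Let the block be the shortest range containing them. It contains no other valuable position, and Lemma 2(d) again makes it a valid block.

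Let $b$ and $s$ be as in Lemma 3. The body omits the last node of a cut arm, which is critical. Its unoccupied valuable positions are pendants, with rounded cost at most $\theta_{s+1}$. By (2), its weight is at most

$$1-\theta_s+k\theta_{s+1}\le1-(1-\epsilon)\theta_{b+k}.$$

Every tail position of a pattern in band $b'$ has weight at most $\theta_{b'}$. If $b'\ge b+k+1$, the tails of that pattern therefore weigh at most $k\theta_{b'}\le\epsilon\theta_{b+k}$ in total. So the body has room for them.

It remains to exchange tails in a way that respects time. By Lemma 2(d), each deleted position spans a coarse grid point. Choose one, and label the plan by its chosen left and right points, writing "none" for an uncut side. There are at most $(\Gamma+1)^2$ labels. The chosen points separate any body from any tails with the same label.

For each label, sort the plans by increasing band index. Give body number $q$ the tails of plan number $q+(k+1)G$, if that plan exists. A band contains at most $G$ plans, so the band index increases by at least $k+1$. The result is therefore a draft. Break the unused tails into single positions. This adds at most $(\Gamma+1)^2k(k+1)G\le\epsilon m$ drafts.

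Only held deliveries occupy positions, and no position has been duplicated. Hence the family is admissible. ∎

### 4.5 Local Search

For a plan $A$ of pattern $\tau$, define

$$\varphi(A)=w_\tau-\mathbb E\,\ell_\tau(H_A\cup Z).$$

For a held non-anchor $j$, let $d_j(A)\ge0$ be the decrease in $\varphi(A)$ when $A$ stops holding $j$. Part (b) below is the defining identity of the Hart–Mas-Colell potential [13], with the two anchors acting as one player.

**Lemma 8.** *(a) If $A$ stops holding a set $T$ of non-anchors, then $\varphi(A)$ decreases by at most $\sum_{j\in T}d_j(A)$.*

*(b) $v(A)=\varphi(A)+\sum_jd_j(A)$, where $j$ ranges over the held non-anchors.*

*Proof.* Part (a) follows by applying the submodularity of $\ell_\tau$ for each outcome of $Z$.

For (b), regard $v$ as a function of the set $S$ of held non-anchors. By Möbius inversion, $v(S)=\sum_{R\subseteq S}a_R$ for suitable real numbers $a_R$. A set $R$ avoids $Z$ with probability $\int_0^1t^{|R|}dt=1/(|R|+1)$. Hence

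$$\varphi(A)=\sum_{R\subseteq S}\frac{a_R}{|R|+1},\qquad d_j(A)=\sum_{R\subseteq S:\ j\in R}\frac{a_R}{|R|+1}.$$

The term of $R$ occurs $|R|+1$ times on the right side of (b), which proves the identity. ∎

Call the anchors and keys of a plan its *vital* deliveries. They include the deliveries at all large positions. In a plain pattern, any cover of a key contains a key, and so has profit at least $w_\tau$. Thus a plan that misses a key has $\varphi=0$.

Consequently, a plan with $\varphi(A)>0$ holds all its vital deliveries. If there are $h$ of them, Lemma 8(b) becomes

$$v(A)=(h-1)\,\varphi(A)+\sum_{j\text{ held, not vital}}d_j(A). \tag{5}$$

We will compare a state with $\mathcal R$ by inserting reference assignments in groups. A plan may then be destroyed $h$ times, whereas (5) pays for only $h-1$ times. The next lemma closes this gap, using the fact that the large positions nearly exhaust a battery.

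Given a partition of the hard reference assignments into groups, call a plan *scattered* if $\varphi(A)>0$ and its $h$ vital deliveries lie in $h$ different groups. Put $L=4k^{1/\epsilon}/\epsilon$.

**Lemma 9.** *For every state, the hard reference assignments can be partitioned into groups of size at most $L$ so that*

$$\sum_{A\text{ scattered}}\varphi(A)\le5\epsilon\sum_A\varphi(A).$$

*Proof.* Consider only the plans with $\varphi(A)>0$ whose vital deliveries all lie in hard reference assignments. No other plan can be scattered. Give $A$ the weight $\varphi(A)$.

For a hard reference assignment $C$, let $x_{AC}$ be the total cost of the deliveries of $C$ that occupy large positions of $A$. By (4), $1-4\epsilon\le\sum_Cx_{AC}\le1$. Held sets are disjoint, so $\sum_Ax_{AC}\le\mathcal W(C)\le1$. Thus $x$ is a fractional bipartite matching. Since the bipartite matching polytope is integral, some matching in the support of $x$ covers all but a $4\epsilon$ fraction of the weight of the plans.

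If $A$ is matched to $C$, then $C$ contains a vital delivery of $A$. Choose another vital delivery of $A$, and let $C'$ be the reference assignment that contains it. If $C'\ne C$, draw an arc from $C$ to $C'$ with weight $\varphi(A)$. The plan is not scattered whenever $C$ and $C'$ are in the same group.

This digraph has out-degree at most $1$ and in-degree at most $k$. Each component consists of a sink or a directed cycle, with in-trees attached. Let the depth of a vertex be its distance to that sink or cycle, and put $q=1/\epsilon$.

Classify the tree arcs by the depth of their starting vertex modulo $q$, and delete the lightest of the $q$ classes. Divide each cycle with at least $q$ arcs into consecutive stretches of between $q$ and $2q-1$ arcs, and delete the lightest arc of each stretch. In total, we delete at most an $\epsilon$ fraction of the weight.

Each remaining component has at most $4q(1+k+\dots+k^{q-1})\le L$ vertices. These components are the required groups. ∎

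The local search has two kinds of *moves*.

- A *deletion* removes one plan.
- An *insertion* adds at most $L$ pairwise disjoint realizations as new plans that hold all their deliveries. The old plans stop holding these deliveries, and any old plan that loses an anchor is removed.

We enforce the bounds $n_\tau\le M_\tau$ through a penalty. Let $e_\tau=\max\{0,n_\tau-M_\tau\}$ and

$$\Psi=\sum_A\varphi(A)-\frac1{2\lceil\sqrt m\rceil}\sum_\tau e_\tau^2 .$$

Starting from the empty state, we perform moves as long as some move increases $\Psi$ by more than $\epsilon$. We then remove $e_\tau$ plans of each pattern $\tau$.

**Lemma 10.** *The resulting state satisfies $n_\tau\le M_\tau$ for all hard $\tau$, and*

$$\sum_Av(A)\ge\sum_{\tau\text{ hard}}M_\tau\big(w_\tau-\mathbb E\,\ell_\tau(Z)\big)-\mathcal O(\epsilon m).$$

*Proof.* Consider the state before the final removal. Let $e=\sum_\tau e_\tau$, and let $T$ be the number of patterns. Since $\Psi\ge0$ and $\varphi(A)\le1/\epsilon$,

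$$e^2/T\le\sum_\tau e_\tau^2\le2\lceil\sqrt m\rceil(2m+e)/\epsilon .$$

For large $m_0$, this gives $e\le\epsilon^2m$. Hence there are at most $3m$ plans, and the final removal loses value at most $\epsilon m$. Also $\sum_A\varphi(A)\le\sum_\tau M_\tau w_\tau+e/\epsilon\le2m$.

Take the partition of Lemma 9. We define the following *test moves*, each applied separately to the current state:

- the insertion of each group;
- the deletion of each plan that has neither anchor in a hard reference assignment.

There are at most $5m$ test moves, so their changes of $\Psi$ sum to at most $5\epsilon m$. We estimate the three parts of this sum.

*New plans.* Each hard reference assignment is inserted once. The new plans contribute exactly $\sum_\tau M_\tau(w_\tau-\mathbb E\,\ell_\tau(Z))$.

*Old plans.* A plan with $\varphi(A)=0$ loses nothing, and $v(A)\ge0$. Suppose that $\varphi(A)>0$ and that $A$ has $h$ vital deliveries. A move that deletes $A$ or takes one of its vital deliveries costs $\varphi(A)$.

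There are at most $h-1$ such test moves, unless $A$ is scattered, in which case there are $h$. This bound includes the case where the deletion of $A$ is tested, because at most $h-2$ insertions then take a vital delivery.

Each held delivery is taken by at most one test move. By Lemma 8(a), all the other test moves together cost at most the sum of $d_j(A)$ over the held deliveries that are not vital. By (5) and Lemma 9, the old plans therefore lose at most $\sum_Av(A)+10\epsilon m$ in total.

*Penalty.* If a move changes $n_\tau$ by $u_\tau$, then $e_\tau^2/2$ increases by at most $e_\tau u_\tau+u_\tau^2/2$. Every old plan is removed by at least one test move. Hence the values of $u_\tau$ over all test moves sum to at most $M_\tau-n_\tau$, and $e_\tau(M_\tau-n_\tau)\le0$. In each move, $\sum_\tau|u_\tau|\le2kL$. The changes of the penalty thus sum to at most $5m(2kL)^2/(2\sqrt m)$, which is at most $\epsilon m$ for large $m_0$.

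Combining the three parts gives

$$\sum_\tau M_\tau\big(w_\tau-\mathbb E\,\ell_\tau(Z)\big)-\sum_Av(A)-11\epsilon m\le5\epsilon m .$$

The final removal loses at most $\epsilon m$ more. ∎

### 4.6 The Algorithm

**Algorithm 1** (LocalSearchForMDSP)

1. If $m<m_0$, return the solution of Theorem 1.
2. For every guess described in Section 4.2, perform Steps 3–7. Abandon the guess if a step cannot be carried out.
3. Set aside the $\lceil\epsilon m\rceil$ most profitable deliveries as separate assignments.
4. Run the local search of Section 4.5 and remove the excess plans.
5. Convert the state into drafts by Lemma 7.
6. Fill the valuable positions by Lemma 5 and the run positions by Lemma 4.
7. Keep the $m$ most profitable assignments from Steps 3 and 6. Record them if they are feasible and disjoint.
8. Return the best recorded solution.

**Lemma 11.** *For fixed $\epsilon$, Algorithm 1 is deterministic and runs in polynomial time.*

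*Proof.* A guess has constantly many entries, and each entry has polynomially many candidates. Grid points are half-integers between $0$ and $2n+1$, and the counts $M_\tau$ are at most $2m$. Popular scales are determined by numbers $1-c_j$, and each $\theta_b$ has the form $(1-c_j)/Q^i$ with $0\le i\le k+1$. A capacity is a multiple of $\gamma$, or a power of $1-\epsilon$ between $(1-\epsilon)^2\min_{c_j>0}c_j$ and $1$.

There are $n^{\mathcal O(kL)}$ possible moves in any state. Each $\varphi(A)$ can be computed exactly, because the trees have constant size. Since $\Psi\le n/\epsilon$, the search makes at most $n/\epsilon^2$ moves. The other steps take polynomial time by Theorem 1 and Lemmas 4, 5 and 7. ∎

**Lemma 12.** *Algorithm 1 returns a feasible solution of profit at least $(\frac{29}{36}-\mathcal O(\epsilon))f(m)$.*

*Proof.* By Theorem 1, we may assume $m\ge m_0$. Consider the correct guess. By Lemmas 4, 5 and 7, Steps 3–6 produce at most $(1+\mathcal O(\epsilon))m$ disjoint feasible assignments.

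By Lemmas 7, 10 and 6, the valuable positions have total profit at least

$$P_{\rm val}-\sum_{\tau\text{ hard}}M_\tau\,\mathbb E\,\ell_\tau(Z)-\mathcal O(\epsilon m)\ \ge\ \tfrac{29}{36}P_{\rm val}-\mathcal O(\epsilon m). \tag{6}$$

By Lemmas 4 and 2, the total profit is therefore at least

$$P_0+P_{\rm minor}+\tfrac{29}{36}P_{\rm val}-\mathcal O(\epsilon m)\ \ge\ \tfrac{29}{36}f(m)-\mathcal O(\epsilon m).$$

The best $m$ assignments retain a $1-\mathcal O(\epsilon)$ fraction of this profit. The claim follows because $m<2f(m)$ by (1). ∎

**Theorem 2.** *For every fixed $\epsilon>0$, MDSP with any number of drones of identical budget has a deterministic polynomial time $(\frac{29}{36}-\epsilon)$-approximation algorithm.*

*Proof.* Apply Lemmas 11 and 12 with a sufficiently small parameter in place of $\epsilon$. ∎

**Corollary 1.** *For all fixed $\alpha,\epsilon>0$, MDSP has a deterministic polynomial time $(\frac56-\epsilon)$-approximation algorithm on instances with $c_j\ge\alpha B$ for every $j$.*

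*Proof.* Run Algorithm 1 with a parameter below $\alpha/3$. A tight assignment then contains only large deliveries, and it is easy if it contains just one. So every hard pattern is plain and has no pendants. With two keys, $Z$ is empty and the loss is $0$. With more keys, Case 2 of Lemma 6 gives $\mathbb E\,\ell_\tau(Z)\le P_\tau/6$. Thus (6) holds with $\frac56$ in place of $\frac{29}{36}$. ∎

## 5 Conclusion

We gave a deterministic $(\frac{29}{36}-\epsilon)$-approximation algorithm for MDSP with identical budgets and no condition on the number of drones. The constant comes entirely from Lemma 6, since all the other steps together lose only an $\mathcal O(\epsilon)$ fraction of the optimum. We do not claim that it is best possible. Natural next questions are whether $\frac56$ can be reached for arbitrary costs, and whether a comparable ratio can be obtained in practical time. Drones with different budgets need a further idea, because both the temporary extra assignments and Lemma 9 rely on a common budget.

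## References

1. Anupam, S., Lu, N., Sragow, J.: Algorithms for multiple drone-delivery scheduling problem (MDSP). arXiv:2306.10368 (2023)
2. Arkin, E.M., Hassin, R.: On local search for weighted $k$-set packing. Math. Oper. Res. 23 (1998)
3. Betti Sorbelli, F., Corò, F., Das, S.K., Palazzetti, L., Pinotti, C.M.: Greedy algorithms for scheduling package delivery with multiple drones. In: ICDCN (2022)
4. Betti Sorbelli, F., Corò, F., Das, S.K., Palazzetti, L., Pinotti, C.M.: On the scheduling of conflictual deliveries in a last-mile delivery scenario with truck-carried drones. Pervasive Mob. Comput. 87 (2022)
5. Boysen, N., Briskorn, D., Fedtke, S., Schwerdfeger, S.: Drone delivery from trucks: Drone scheduling for given truck routes. Networks 72 (2018)
6. Chekuri, C., Khanna, S.: A polynomial time approximation scheme for the multiple knapsack problem. SIAM J. Comput. 35 (2005)
7. Cohen, T., Kulik, A., Shachnai, H.: Improved approximation for two-dimensional vector multiple knapsack. arXiv:2307.02137 (2023)
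8. Doron-Arad, I., Shachnai, H.: Approximating bin packing with conflict graphs via maximization techniques. arXiv:2302.10613 (2023)
9. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within $1+\epsilon$ in linear time. Combinatorica 1 (1981)
10. Filmus, Y., Ward, J.: A tight combinatorial algorithm for submodular maximization subject to a matroid constraint. arXiv:1204.4526 (2012)
11. Fleischer, L., Goemans, M.X., Mirrokni, V.S., Sviridenko, M.: Tight approximation algorithms for maximum separable assignment problems. Math. Oper. Res. 36 (2011)
12. Gupta, A., Lee, E., Li, J.: A local search-based approach for set covering. arXiv:2211.04444 (2022)
13. Hart, S., Mas-Colell, A.: Potential, value, and consistency. Econometrica 57 (1989)
14. Jana, S., Mandal, P.S.: Approximation algorithms for drone delivery scheduling problem. In: NETYS (2023). arXiv:2211.06636
15. Jana, S., Mandal, P.S.: Approximation algorithms for drone delivery scheduling with a fixed number of drones. Theor. Comput. Sci. (2024)
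16. Khanna, S., Motwani, R., Sudan, M., Vazirani, U.: On syntactic versus computational views of approximability. SIAM J. Comput. 28 (1998)
17. Murray, C.C., Chu, A.G.: The flying sidekick traveling salesman problem: Optimization of drone-assisted parcel delivery. Transp. Res. Part C 54 (2015)
18. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Program. 62 (1993)

**Table 1.** Main symbols.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $f(m)$ | Optimum profit | $\mathcal R$ | Reference family |
| $\eta,\pi$ | Valuable and minor profit thresholds | $\sigma$ | Cost threshold for large deliveries |
| $k$ | Bound on elements per assignment | $\Theta$ | Possible rounded costs |
| $\theta_b$ | Largest residual in band $b$ | $G$ | Size of a full band |
| $M_\tau$ | Reference assignments of pattern $\tau$ | $n_\tau$ | Plans of pattern $\tau$ |
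| $w_\tau$ | Profit of the root | $\ell_\tau$ | Loss function |
| $v,\varphi$ | Value and potential of a plan | $L$ | Largest size of an insertion |
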